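\documentclass{article}
\usepackage[margin=1in,a4paper]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\ }

\title{Sharp anti-concentration for maxima of many $L^2$ statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simultaneous tests for many functional means are calibrated through the maximum of $K$ squared $L^2$ norms of arbitrarily dependent Gaussian processes. The density of this maximum at the critical value determines how strongly the family-wise error rate reacts to approximation errors. Existing bounds for functional data grow like powers of $\log K$. We show that the correct order is $\log\log K$. The upper bound requires only that the leading eigenvalue of every component is bounded away from zero. It is attained even when every component is a standard Brownian motion, whereas for standardized scalar components the density at the critical value stays bounded. The proof uses a new anti-concentration inequality for maxima of arbitrary convex functions of a Gaussian vector. As an application, the bootstrap max-$L^2$ test has asymptotically exact level for $\log K$ up to $n^{1/3}$, apart from a power of $\log n$.
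\end{abstract}

\section{Introduction}\label{sec:intro}

Many studies record a large collection of curves on each subject, for instance one time course for each region of the brain. To find the channels whose mean curve differs between two conditions, \citet{DKV} compute one $L^2$ statistic per channel and compare all of them with a bootstrap quantile of their maximum. They make assumptions on each channel separately and leave the dependence between channels unrestricted. \citet{BD} develop simultaneous change-point inference in a similar setting.

The analysis of such procedures passes through the variable
\begin{equation}\label{eq:TG}
T^G=\max_{k\le K}\|G^k\|^2,
\end{equation}
where $G^1,\dots,G^K$ are centered and jointly Gaussian. Errors from discretization, truncation and Gaussian coupling all reach the level of the test after multiplication by the density of $T^G$. This suggests an extremal question. \emph{If the law of each channel is fixed, how large can dependence between $K$ channels make the density of $T^G$ at the critical value?}

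Several special cases are understood. For one channel, see \citet{GNSU}. For scalar channels with unit variance, the density of the maximum at $z>0$ is at most a multiple of $z\vee1$ \citep{CCK15}, so the density of its square at a fixed quantile is bounded uniformly in $K$. For curves, one can approximate balls by polytopes and apply the inequality of \citet{Naz}, but the variances of the faces then tend to zero with the eigenvalues. Under polynomial upper and lower bounds on all eigenvalues, with parameters $\beta\ge\alpha>1/2$, \citet{DKV} bound the probability of an interval of small length $\delta$, away from the origin, by a multiple of
\begin{equation}\label{eq:old}
\delta\,\log^{\frac12+\frac{3\beta}{2\alpha-1}}(K+1)\,\log^{\frac{3\beta}{2\alpha-1}}(1/\delta).
\end{equation}
More recently, \citet{CH} showed that the dependence on $K$ can be linear for indefinite quadratic forms. They obtain logarithmic dependence for positive forms of finite rank, and also treat polynomially and geometrically decaying spectra. \citet{CK} use boundary curvature to obtain bounds that are uniform in the rank for blocks with identity covariance. \citet{Vij} bounds the density of a Gaussian maximum with small variances, and \citet{Gie} relates the concentration function of a Gaussian supremum to its variance. To our knowledge, no earlier result gives a dependence on $K$ smaller than a power of $\log K$ for channels of infinite rank, or shows that any dependence on $K$ is needed for such channels.

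The main contribution of this article is to answer the question: the worst-case density is of order $\log\log K$. The upper bound involves only the largest eigenvalue of each channel. The lower bound holds for any prescribed covariance operator whose consecutive eigenvalues are comparable, and along a sequence of values of $K$ for every covariance operator of infinite rank. Thus the bound for scalar channels does not extend to curves, but it fails only by an iterated logarithm.

Our main tool is an inequality for the maximum of $J$ convex functions of a Gaussian vector. It assumes one marginal lower-tail probability for each function, and its dependence on $J$ is logarithmic. We also combine the density bound with the central limit theorem of \citet{CCKK} to show that the test of \citet{DKV} is valid when $\log^3K\,\log^5n=o(n)$. The error bounds originally given for that test require $\log K$ to be smaller than $n^{1/24}$.

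Section~\ref{sec:motiv} recalls the test and formulates the problem. Section~\ref{sec:theory} states the results and explains the ideas behind them. All proofs are in the supplementary material.

\section{Motivation and setting}\label{sec:motiv}

\subsection{Motivation}

Let $\mathbb H$ be a separable Hilbert space, such as $L^2[0,1]$. For subject $i=1,\dots,n$ and channel $k=1,\dots,K$, let $Z_i^k\in\mathbb H$ be the difference between the curves recorded under two conditions. The vectors $(Z_i^k)_{k\le K}$ are i.i.d.\ with means $\mu^k$. For independent standard normal multipliers $e=(e_1,\dots,e_n)$, put
\[
T_n=\max_{k\le K}n\|\bar Z^k-\mu^k\|^2,\qquad
T_n(e)=\max_{k\le K}\Big\|\frac1{\sqrt n}\sum_{i=1}^ne_i(Z_i^k-\bar Z^k)\Big\|^2.
\]
Let $\widehat F$ be the distribution function of $T_n(e)$ given the data, and let $\widehat q_{1-\gamma}$ be its $(1-\gamma)$ quantile. For fully observed curves, the rule of \citet{DKV} is
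\begin{equation}\label{eq:test}
\text{reject }H_0^k:\mu^k=0\quad\text{iff}\quad n\|\bar Z^k\|^2>\widehat q_{1-\gamma}.
\end{equation}
A false rejection implies $T_n>\widehat q_{1-\gamma}$, and the two events coincide under the global null. Both $T_n$ and $T_n(e)$ are compared with \eqref{eq:TG}, where $(G^k)_{k\le K}$ has the covariance of the data.

\subsection{The quantity of interest}

Let $F$ be the distribution function of $T^G$. We assume throughout that no $G^k$ vanishes almost surely. Then $F$ is continuous, and it is positive and log-concave on $(0,\infty)$. We write $F'$ for its right derivative, which is a density of $T^G$, and $q_{1-\gamma}$ for its $(1-\gamma)$ quantile. A small error $\delta$ in the threshold changes the level by about $\delta F'(q_{1-\gamma})$. We seek the largest value of $F'(q_{1-\gamma})$ that is compatible with given marginal laws.

\section{Theoretical guarantees}\label{sec:theory}

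\textit{Notation.} Let $\lambda^k$ be the largest eigenvalue of the covariance operator of $G^k$, and let $\lambda_-=\min_k\lambda^k$. Let $\xi^k\sim N(0,1)$ be the standardized first Karhunen--Lo\`eve (KL) score of $G^k$. Put
\[
w=\E\max_{k\le K}|\xi^k|\le\sqrt{2\log(2K)},\qquad \ell_K=\log\log(16K).
\]
The letters $C,c$ denote positive universal constants that may change from line to line.

\smallskip
The first result allows a different threshold in each channel, so it also covers centered and weighted statistics.

\begin{theorem}[Upper bound]\label{thm:upper}
For $t\in\R^K$ and $x\in\R$, let $F_t(x)=\Pr(\|G^k\|^2\le t_k+x\lambda^k\text{ for all }k)$. For all $\delta>0$,
\begin{equation}\label{eq:main}
F_t(\delta)^4-F_t(0)^4\le C\delta\log(e+w).
\end{equation}
In particular, for all $\gamma\in(0,1)$ and $\delta>0$,
\begin{equation}\label{eq:cor}
F'(q_{1-\gamma})\le\frac{C\,\ell_K}{(1-\gamma)^3\lambda_-},
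\qquad
\sup_{x\in\R}\Pr(x<T^G\le x+\delta)\le C\Big(\frac{\delta\,\ell_K}{\lambda_-}\Big)^{1/4}.
\end{equation}
\end{theorem}

Above the median, an interval of length $\delta$ therefore has probability at most $C\delta\ell_K/\lambda_-$, which should be compared with \eqref{eq:old}. In the far lower tail the theorem does not give a uniform density bound. Some negative power of $1-\gamma$ is needed in \eqref{eq:cor}, as the $\chi_1^2$ law shows, and we have not optimized that power. The dependence on $K$ cannot be improved.

\begin{theorem}[Sharpness]\label{thm:lower}
Let $\Sigma$ be a covariance operator with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ such that $\varrho=\inf_j\lambda_{j+1}/\lambda_j>0$. Fix $\gamma\in(0,1)$. For all sufficiently large $K$ there are centered, jointly Gaussian $G^1,\dots,G^K$, each with covariance $\Sigma$, such that
\[
F'(q_{1-\gamma})\ge c\,\varrho\,\gamma(1-\gamma)\,\frac{\ell_K}{\Tr\Sigma}.
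\]
For an arbitrary $\Sigma$ of infinite rank, the same bound without the factor $\varrho$ holds for infinitely many $K$.
\end{theorem}

For example, among all jointly Gaussian families of $K$ standard Brownian motions on $[0,1]$, the supremum of $F'(q_{0.95})$ is of exact order $\log\log K$.

Theorem~\ref{thm:upper} is derived from the following inequality, which uses no quadratic structure.

\begin{theorem}[Maxima of convex functions]\label{thm:convex}
Let $Y\sim N(0,I_D)$ and let $M_1,\dots,M_J:\R^D\to\R$ be convex. Suppose that $\rho,\eta,\delta>0$ satisfy
\[
\min_{j\le J}\Pr(M_j(Y)\le-1)\ge\rho,\qquad \Pr\Big(0<\max_{j\le J}M_j(Y)\le\delta\Big)\ge\eta.
\]
Then $\eta\le C\delta\log\{eJ/(\rho\eta)\}$.
\end{theorem}

\begin{remark}[Marginal density bounds suffice]
Suppose that each $M_j(Y)$ has density at most one, and let $x$ be at least the median of the maximum. Applying Theorem~\ref{thm:convex} to $4(M_j-x)$ with $\rho=1/4$ gives
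\[
\Pr\Big(x<\max_jM_j(Y)\le x+\delta\Big)\le C\delta\log(eJ/\delta),\qquad 0<\delta\le1.
\]
The $M_j$ can be supremum norms, operator norms or any other convex statistics. Neither the dimension nor the number of faces of their level sets enters.
\end{remark}

We briefly describe the proofs. For Theorem~\ref{thm:convex}, write each $M_j$ as a maximum of affine functions, and lower these functions so as to maximize a suitable functional. The first-order conditions and log-concavity force the lowered maximum to have an exponential upper tail with rate of order $\eta/\delta$. Ehrhard's inequality, applied to a single $j$, shows that this rate cannot be large.

For Theorem~\ref{thm:upper}, group the channels into $2^{2^s}$ clusters according to their first scores. If $x+\theta$ and $x-\theta$ are both in the acceptance region, the parallelogram law puts the statistic of a channel at $x$ strictly below its threshold, by a known amount. A correlation inequality supplies many such $x$ for each cluster, which is the hypothesis of Theorem~\ref{thm:convex}. It follows that one refinement of the clustering can explain a share of the variance of the first scores that is at most of order $1/F'$, up to a summable remainder. Only $O(\log\log K)$ refinements are needed to explain most of it. The example for Theorem~\ref{thm:lower} spreads that variance evenly over the refinements.

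We next return to the test \eqref{eq:test}. The number of channels and the law of the data may change with $n$.

\begin{assumption}\label{ass}
Let $\phi_j^k$ be the $j$th KL score of $Z_1^k-\mu^k$. There are constants $\alpha>1/2$ and $C_\phi,v_->0$, not depending on $n$, such that
\begin{itemize}
\item[(B1)] $\|\phi_j^k\|_{\psi_1}\le C_\phi j^{-\alpha}$ for all $j,k$, where $\|\cdot\|_{\psi_1}$ is the sub-exponential norm;
\item[(B2)] $\Var(\phi_1^k)\ge v_-$ for all $k$.
\end{itemize}
\end{assumption}

Condition (B1) is the decay condition (A2) of \citet{DKV}, and (B2) is the case $j=1$ of their (A4).

\begin{theorem}[Control of the family-wise error rate]\label{thm:fwer}
Suppose that Assumption~\ref{ass} holds and $\log^3K\,\log^5n=o(n)$. Then
\[
\sup_x|\Pr(T_n\le x)-F(x)|\to0,\qquad \sup_x|\widehat F(x)-F(x)|\to0\ \text{ in probability}.
\]
The family-wise error rate of \eqref{eq:test} is at most $\gamma+o(1)$, and it tends to $\gamma$ under the global null.
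\end{theorem}

\begin{remark}[On the range of $K$]
A Gaussian approximation error of order $n^{-1/2}\log^{3/2}K$ occurs already for scalar channels \citep[Theorem 3]{CCKK}. Theorem~\ref{thm:fwer} thus reaches the scalar exponent $1/3$, although it gives no rate. With $\sqrt{\log K}$ in place of $\ell_K$ in \eqref{eq:cor}, our argument would give the exponent $1/4$ at best. The proof also shows that any further error of order $o_P(1/\log n)$ in the statistics, such as one caused by a fine observation grid, leaves the conclusion unchanged.
\end{remark}

\newpage
\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

\subsection{Additional notation and known results used in the proofs}

We write $|\cdot|$ for the Euclidean norm, $\nu$ for the standard Gaussian measure in any dimension, and $\Phi$ for the standard normal distribution function. The barycenter of a convex set $A$ with $\nu(A)>0$ is $\nu(A)^{-1}\int_Ay\,d\nu(y)$. We use the following results.

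\begin{itemize}
\item[(F1)] Marginals of log-concave functions are log-concave \citep{Pre}.
\item[(F2)] If $M:\R^D\to\R$ is convex, then $x\mapsto\Phi^{-1}(\nu\{M\le x\})$ is concave \citep{Ehr}.
\item[(F3)] If $A,B$ are convex sets with barycenter zero, then $\nu(A\cap B)\ge\nu(A)\nu(B)$. This is due to \citet{NT}, and extends the theorem of \citet{Roy} for symmetric sets.
\item[(F4)] If $v_1,\dots,v_m$ have pairwise distances at least $\eps$, then $\int\max_i|\ip{v_i}y|\,d\nu\ge c\eps\sqrt{\log m}$ (Sudakov minoration). If $g$ is $L$-Lipschitz, then $\nu\{g\le\int g\,d\nu-x\}\le e^{-x^2/(2L^2)}$ for $x\geq0$. See \citet{LT}.
\item[(F5)] Let $X_1,\dots,X_n\in\R^d$ be i.i.d.\ and centered, with coordinates of unit variance and $\psi_1$ norm at most $B$. Uniformly over rectangles, the law of $n^{-1/2}\sum_iX_i$ differs from the centered Gaussian law with the same covariance by at most $CBn^{-1/2}\log(en)\log^{3/2}(ed)$ \citep[Corollary 2]{CCKK}.
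\item[(F6)] Let $X_1,\dots,X_n\in\mathbb H$ be i.i.d.\ and centered, with covariance $\Sigma$, and let $\|X_1\|$ have $\psi_1$ norm at most $B$. By \citet[Theorem 4]{Ada}, with probability at least $1-4e^{-x}$,
\[
\Big\|\frac1{\sqrt n}\sum_iX_i\Big\|\le C\Big\{\sqrt{\Tr\Sigma}+\sqrt{x\|\Sigma\|_{op}}+\frac{xB\log(en)}{\sqrt n}\Big\}.
\]
\end{itemize}
Facts (F5) and (F6) are needed only for Theorem~\ref{thm:fwer}.

\subsection{Proofs}

\subsubsection{Proof of Theorem~\ref{thm:upper}}

The proof uses Theorem~\ref{thm:convex} and Lemmas~\ref{lem:reflect} and~\ref{lem:cover}, which are proved independently below.

\step{Step 1: reduction to a bound on a supergradient.}
By rescaling each channel we may assume that $\lambda^k=1$. Keeping only the first $m$ KL scores of each channel leaves $w$ unchanged, and the corresponding probabilities decrease to $F_t(x)$ as $m\to\infty$. We may therefore assume that $\|G^k\|^2=Q_k(Y)$, where $Y\sim N(0,I_D)$ and $Q_k$ is a positive semidefinite quadratic form. Then $\xi^k=\ip{a_k}Y$ for a unit vector $a_k$, and
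\[
Q_k(y)\ge\ip{a_k}y^2\qquad\text{for all }y\in\R^D.
\]
The function $P(t)=\nu\{Q_k\le t_k\text{ for all }k\}$ is continuous, non-decreasing and, by (F1), log-concave. It is positive on $(0,\infty)^K$ and zero elsewhere. Fix $t\in(0,\infty)^K$ and put
\[
E=\{y:Q_k(y)\le t_k\text{ for all }k\},\qquad p=\nu(E).
\]
The set $E$ is convex and symmetric. A supergradient of $\log P$ at $t$, multiplied by $p$, gives $\sigma\in[0,\infty)^K$ with
\begin{equation}\label{eq:super}
P(t+u)\le p\exp(\ip\sigma u/p)\qquad\text{for all }u\in\R^K.
\end{equation}
We will show that
\begin{equation}\label{eq:goal}
S:=\sum_k\sigma_k\le Cp^{-3}\log(e+w).
\end{equation}
By \eqref{eq:super}, the right derivative of $F_t^4$ at zero is at most $4p^3S$. Since $t$ is arbitrary and $P$ is locally Lipschitz where it is positive, \eqref{eq:main} follows from \eqref{eq:goal} by integration. From now on assume $S>0$.

\step{Step 2: an inequality for any partition of the channels.}
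Let $I_1,\dots,I_J$ be a partition of $\{1,\dots,K\}$. Let $A_1,\dots,A_J$ be convex subsets of $E$ with $\nu(A_j)\ge p_0>0$ and barycenters $\theta_j$. For $k\in I_j$ put $\Delta_k=Q_k(\theta_j)$. We claim that
\begin{equation}\label{eq:partition}
\ip\sigma\Delta\le C\log(eJ/p_0).
\end{equation}
We may assume that $\ip\sigma\Delta\ge2$. Define the convex functions
\[
M_j=\max_{k\in I_j:\ \Delta_k>0}\frac{Q_k-t_k}{\Delta_k},
\]
omitting those $j$ for which the index set is empty. By Lemma~\ref{lem:reflect}, the set of $x$ with $\theta_j+x\in A_j$ and $\theta_j-x\in A_j$ has measure at least $p_0^2$. For such $x$ and $k\in I_j$,
\[
Q_k(x)=\tfrac12\{Q_k(\theta_j+x)+Q_k(\theta_j-x)\}-Q_k(\theta_j)\le t_k-\Delta_k.
\]
Hence $\nu\{M_j\le-1\}\ge p_0^2$. Put $\eps=p/\ip\sigma\Delta\le1/2$. By \eqref{eq:super},
\[
\nu\Big\{-\eps<\max_jM_j\le0\Big\}\ge P(t)-P(t-\eps\Delta)\ge p(1-e^{-1})\ge p/2.
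\]
Apply Theorem~\ref{thm:convex} to the functions $2(M_j+\eps)$ with $\delta=2\eps$, $\rho=p_0^2$ and $\eta=p/2$. It gives $p\le C\eps\log\{2eJ/(p_0^2p)\}$. Since $p_0\le p$, this proves \eqref{eq:partition}.

\step{Step 3: optimal clusterings of the first scores.}
Let $\kappa$ be a random index with $\Pr(\kappa=k)=\sigma_k/S$. As in generic chaining \citep{Tal}, put $N_s=2^{2^s}$ for $s\ge0$. For $s\ge1$ define
\[
D_s=\min\big\{\E|a_\kappa-V|^2:\ V\text{ is a function of }\kappa\text{ with at most }N_s\text{ values}\big\}.
\]
The minimum is attained by the conditional mean $V_s$ of $a_\kappa$ given the cell of a partition $I_1,\dots,I_J$ with $J\le N_s$. We may take all cells to have positive probability. Write $v_j$ for the value of $V_s$ on $I_j$, and note that $|v_j|\le1$.

Let $\tau_s$ be the function of Lemma~\ref{lem:cover} for the set $E$ and $N=N_s$. Take $A_j=\{y\in E:\ip{v_j}y\ge\tau_s(v_j)\}$. Then $\nu(A_j)\ge p/(4N_s)$ and $\ip{v_j}{\theta_j}\ge\tau_s(v_j)\ge0$. By Jensen's inequality,
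\[
\E[\Delta_\kappa\mid\kappa\in I_j]\ge\E[\ip{a_\kappa}{\theta_j}^2\mid\kappa\in I_j]\ge\ip{v_j}{\theta_j}^2\ge\tau_s(v_j)^2.
\]
Since $\ip\sigma\Delta=S\,\E\Delta_\kappa$, inequality \eqref{eq:partition} yields
\begin{equation}\label{eq:scale}
2^{-s}\,\E\,\tau_s(V_s)^2\le C\log(e/p)/S.
\end{equation}

\step{Step 4: comparing consecutive clusterings.}
Put $b=p^{-1}\sqrt{\log(e/p)}$. For $s\ge2$ let
\[
\eps_s(v)=C_0\,b\,\tau_s(v)/\sqrt{\log N_{s-2}},
\]
where $C_0$ is the constant in Lemma~\ref{lem:cover}(ii). By that lemma and homogeneity, the set $\{\eps_s\le2^{-i}\}$ is covered by fewer than $N_{s-2}$ balls of radius $2^{-i}$. Let $\mathcal N$ consist of the origin and the centers of these balls for $i=0,\dots,s$. Since $s\le N_{s-2}$, it has at most
\[
1+(s+1)(N_{s-2}-1)\le N_{s-2}^2=N_{s-1}
\]
elements. Every $v$ with $|v|\le1$ is within distance $\max\{2\eps_s(v),2^{-s}\}$ of $\mathcal N$. Indeed, if $\eps_s(v)>1$ we use the origin, and otherwise we use the largest $i\le s$ with $\eps_s(v)\le2^{-i}$.

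Let $V'$ be a point of $\mathcal N$ nearest to $V_s$. It is constant on each $I_j$, so $V_s-V'$ is orthogonal to $a_\kappa-V_s$ in $L^2$. Thus
\begin{equation}\label{eq:increment}
D_{s-1}-D_s\le\E|V_s-V'|^2\le Cb^2\,2^{-s}\,\E\,\tau_s(V_s)^2+4^{-s},\qquad s\ge2.
\end{equation}
At the coarsest level, Lemma~\ref{lem:cover}(i) gives
\begin{equation}\label{eq:base}
1-D_1=\E|V_1|^2\le4b^2\,\E\,\tau_1(V_1)^2.
\end{equation}

\step{Step 5: combining the bounds.}
By (F4), the vectors $a_k$ are covered by at most $\exp(Cw^2)$ balls of radius $1/2$. Hence $D_r\le1/4$ for some $1\le r\le C\log(e+w)$. Add \eqref{eq:base} and \eqref{eq:increment} for $s=2,\dots,r$, and use \eqref{eq:scale}:
\[
\frac34\le1-D_r\le\frac{Cr\,b^2\log(e/p)}S+\frac1{12}.
\]
Therefore $S\le Crp^{-2}\log^2(e/p)\le Crp^{-3}$. This proves \eqref{eq:goal} and \eqref{eq:main}.

Finally, return to the original scaling. Since $\lambda^k\ge\lambda_-$ and $\log(e+w)\le C\ell_K$, inequality \eqref{eq:main} implies $F(x+\delta)^4-F(x)^4\le C\delta\ell_K/\lambda_-$. Letting $\delta\downarrow0$ gives the first bound in \eqref{eq:cor}. The second follows from $(v-u)^4\le v^4-u^4$ for $0\le u\le v$. \hfill$\Box$

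\subsubsection{Proof of Theorem~\ref{thm:lower}}

Let $r$ be an integer with $4^{-r}\le\gamma$, and let $j_0$ be an index such that
\begin{equation}\label{eq:lambda}
\lambda_*:=\lambda_{j_0}\ge12\Tr\Sigma/r.
\end{equation}
We construct at most $\exp(16^{r+2})$ channels for which
\begin{equation}\label{eq:lowergoal}
F'(q_{1-\gamma})\ge\gamma(1-\gamma)/(64\lambda_*).
\end{equation}
This suffices, because repeating channels does not change $T^G$. For the first assertion, take the largest $r$ with $\exp(16^{r+2})\le K$ and the largest $j_0$ satisfying \eqref{eq:lambda}. Then $r\ge c\ell_K$ and $\lambda_*\le12\Tr\Sigma/(\varrho r)$. For the second, let $j_0\to\infty$, and take $r=\lceil12\Tr\Sigma/\lambda_{j_0}\rceil$ and $K=\lceil\exp(16^{r+2})\rceil$.

\step{Step 1: one group of channels.}
For $s=1,\dots,r$ put $N_s=2^{4^{r+s+2}}$ and $m_s=\sqrt{2\log N_s}$, and let $m=(m_1,\dots,m_r)$. Then
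\begin{equation}\label{eq:m}
m_{s+1}=2m_s,\qquad m_1\ge2^{r+3},\qquad \sum_sm_s\le2|m|,\qquad 8|m|\le2^{r+3}m_1\le m_1^2.
\end{equation}
Take independent standard normal variables $y_{s,i},y'_{s,i}$ for $i\le N_s$, $s\le r$, and $g_j$ for $j>j_0$. A channel is indexed by a choice of $(i_s,i_s')\in\{1,\dots,N_s\}^2$ for every $s$. For a given channel, the variables
\[
\zeta_s=\frac{y_{s,i_s}+y'_{s,i_s'}}{\sqrt2},\qquad \vartheta_s=\frac{y_{s,i_s}-y'_{s,i_s'}}{\sqrt2},\qquad s\le r,
\]
are independent and standard normal. We have $j_0\le\Tr\Sigma/\lambda_*\le r$. Define the standardized KL scores of the channel by
\[
\xi_j=\sqrt{\frac2r}\sum_{s=1}^r\cos\Big(\frac{\pi j(s-1/2)}r\Big)\vartheta_s\quad(1\le j<j_0),\qquad
\xi_{j_0}=\sum_{s=1}^r\frac{m_s}{|m|}\zeta_s,\qquad \xi_j=g_j\quad(j>j_0).
\]
The discrete cosine vectors are orthonormal, so these scores are i.i.d.\ $N(0,1)$. If $\varphi_j$ are the eigenvectors of $\Sigma$, the channel $\sum_j\sqrt{\lambda_j}\xi_j\varphi_j$ has covariance $\Sigma$. All channels are jointly Gaussian. Let $U$ be the maximum of their squared norms.

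\step{Step 2: an upper bound on the tail of $U$.}
Let $\mu_s$ be the maximum of $m_s$ and all $|y_{s,i}|,|y'_{s,i}|$. Put $x_s=\mu_s^2-m_s^2$ and $R=\sum_{j>j_0}\lambda_jg_j^2$. The $x_s$ are independent, and the union bound gives $\Pr(x_s>x)\le2e^{-x/2}$ for $x\ge0$. Hence $\E e^{x_s/4}\le3$. Also,
\[
\E e^{R/(4\lambda_*)}=\prod_{j>j_0}\Big(1-\frac{\lambda_j}{2\lambda_*}\Big)^{-1/2}\le e^{\Tr\Sigma/(2\lambda_*)}\le3^r.
\]
The event $\Omega=\{\sum_sx_s\le m_1^2,\ R\le\lambda_*m_1^2\}$ therefore satisfies
\[
\Pr(\Omega^c)\le2\cdot3^re^{-m_1^2/4}\le4^{-r}e^{-m_1^2/8}.
\]
Consider any channel on $\Omega$. We have $|\zeta_s|+|\vartheta_s|\le\sqrt2\mu_s\le2m_s$. In particular, $\zeta_s^2\le\sqrt2\mu_s(\sqrt2\mu_s-|\vartheta_s|)$, so
\begin{equation}\label{eq:loss}
\xi_{j_0}^2\le\sum_s\zeta_s^2\le2|m|^2+2m_1^2-\sqrt2\sum_sm_s|\vartheta_s|.
\end{equation}
The geometric growth of $m_s$ gives
\[
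\Big(\sum_s|\vartheta_s|\Big)^2\le2\sum_s|\vartheta_s|\sum_{s'\le s}|\vartheta_{s'}|\le8\sum_sm_s|\vartheta_s|.
\]
By \eqref{eq:lambda}, it follows that
\[
\sum_{j<j_0}\lambda_j\xi_j^2\le\frac{2\Tr\Sigma}r\Big(\sum_s|\vartheta_s|\Big)^2\le\frac43\lambda_*\sum_sm_s|\vartheta_s|.
\]
Since $4/3<\sqrt2$, the negative term in \eqref{eq:loss} absorbs the entire contribution of the leading scores. Thus
\begin{equation}\label{eq:uplus}
\Pr(U>u_+)\le4^{-r}e^{-m_1^2/8},\qquad u_+=\lambda_*(2|m|^2+3m_1^2).
\end{equation}

\step{Step 3: a lower bound on the tail of $U$.}
Integrating the normal density over $[m_s-1,m_s-1/2]$ gives
\[
N_s\{1-\Phi(m_s-1)\}\ge e^{m_s/2-1/8}/(2\sqrt{2\pi})\ge1.
\]
Hence $\Pr(\max_iy_{s,i}\ge m_s-1)\ge1/2$, and likewise for $y'$. With probability at least $4^{-r}$, some channel therefore has $\zeta_s\ge\sqrt2(m_s-1)$ for all $s$. By \eqref{eq:m}, this channel has $\xi_{j_0}\ge\sqrt2(|m|-2)$, so $\xi_{j_0}^2>2|m|^2-m_1^2$. Thus
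\begin{equation}\label{eq:uminus}
\Pr(U>u_-)\ge4^{-r},\qquad u_-=\lambda_*(2|m|^2-m_1^2).
\end{equation}

\step{Step 4: independent copies of the group.}
The distribution function $F_U$ of $U$ is log-concave, and hence locally Lipschitz on $(0,\infty)$. By \eqref{eq:uplus} and \eqref{eq:uminus}, the function $1-F_U$ falls from $4^{-r}$ to $4^{-r}e^{-m_1^2/8}$ on an interval of length at most $4\lambda_*m_1^2$. This interval contains a point $u_*$ of differentiability with
\[
\frac{F_U'(u_*)}{1-F_U(u_*)}\ge\frac1{32\lambda_*}.
\]
Take $J=\lfloor\gamma/(1-F_U(u_*))\rfloor\ge1$ independent copies of the group. Then $F=F_U^J$, $F(u_*)\ge1-\gamma$ and
\[
(\log F)'(u_*)\ge JF_U'(u_*)\ge\gamma/(64\lambda_*).
\]
Since $q_{1-\gamma}\le u_*$ and $\log F$ is concave, \eqref{eq:lowergoal} follows. The number of channels is
\[
J\prod_sN_s^2\le4^r\exp(m_1^2/8+|m|^2)\le\exp(16^{r+2}).
\]
This completes the proof. \hfill$\Box$

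\subsubsection{Proof of Theorem~\ref{thm:convex}}

\step{Step 1: reduction to block maxima of a nondegenerate Gaussian vector.}
The claim is trivial for $\delta>1/6$, so assume $\delta\le1/6$. Each $M_j$ is a pointwise limit of maxima of finitely many affine functions. Add a small independent normal variable to each affine function. This produces variables $\widetilde M_j$, which are maxima over disjoint blocks of coordinates of a Gaussian vector with positive definite covariance, such that
\[
\Pr\Big(\max_j|\widetilde M_j-M_j(Y)|>\delta/4\Big)\le(\rho\wedge\eta)/2.
\]
The variables $4\widetilde M_j+\delta$ satisfy the hypotheses with $(\rho/2,\eta/2,6\delta)$ in place of $(\rho,\eta,\delta)$. At the cost of changing $C$, we may therefore assume that $\delta\le1$ and $M_j=\max_{i\in I_j}X_i$. Here $X\in\R^N$ is Gaussian with arbitrary mean and positive definite covariance, and the $I_j$ partition $\{1,\dots,N\}$.

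\step{Step 2: lowering the coordinates.}
For $z\in[0,\infty]^N$ define
\[
M_j^z=\max_{i\in I_j}(X_i-z_i),\qquad M^z=\max_jM_j^z,\qquad
\Psi(z)=\Pr(M^z>0)-(1+\eta/2)\Pr(M^z>\delta).
\]
The function $\Psi$ is continuous on this compact set, and $\Psi(0)\ge\eta/2$. Fix a maximizer $z$. Then
\begin{equation}\label{eq:mass}
\Pr(M^z>0)\ge\Psi(z)\ge\eta/2,
\end{equation}
so $A=\{i:z_i<\infty\}$ is nonempty. Let $P_A$ be the joint distribution function of $(X_i)_{i\in A}$. For $i\in A$ put
\[
h_i(x)=(\partial_iP_A)\big((z_l+x)_{l\in A}\big).
\]
The density of $M^z$ is $\sum_{i\in A}h_i$, as in \citet{CCK15}. Each $h_i(x)$ is obtained by fixing the $i$th argument of a Gaussian density at $z_i+x$ and integrating the others over $\prod_{l\ne i}(-\infty,z_l+x]$. It is therefore positive and, by (F1), log-concave in $x$. Log-concavity of such face integrals is also used by \citet{LM}.

Increasing $z_i$ cannot increase $\Psi$, so
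\[
\partial_i\Psi(z)=(1+\eta/2)h_i(\delta)-h_i(0)\le0\qquad\text{for every }i\in A.
\]
By log-concavity, $h_i(x+\delta)/h_i(x)$ is non-increasing. Hence $h_i(x+\delta)\le h_i(x)/(1+\eta/2)$ for all $x\ge0$. Summing over $i$ and integrating gives $\Pr(M^z>x+\delta)\le\Pr(M^z>x)/(1+\eta/2)$ for all $x\ge0$. By iteration,
\begin{equation}\label{eq:fast}
\Pr(M^z>1)\le(1+\eta/2)^{-\lfloor1/\delta\rfloor}\le e^{-\eta/(6\delta)}.
\end{equation}

\step{Step 3: the tail of one block.}
By \eqref{eq:mass}, some $j$ has $\Pr(M_j^z>0)\ge\eta/(2J)$. Since $z\ge0$, we also have $\Pr(M_j^z\le-1)\ge\rho$. Put
\[
H=\log\{eJ/(\rho\eta)\}\ge1,\qquad u(x)=\Phi^{-1}(\Pr(M_j^z\le x)).
\]
Then $u(0)\le\sqrt{2H}$ and $u(-1)\ge-\sqrt{2H}$. By (F2), $u(1)\le2u(0)-u(-1)\le3\sqrt{2H}$. Using $1-\Phi(x)\ge ce^{-x^2}$, we obtain
\[
\Pr(M^z>1)\ge\Pr(M_j^z>1)\ge ce^{-18H}.
\]
Comparison with \eqref{eq:fast} gives $\eta\le C\delta H$. \hfill$\Box$

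\subsubsection{Proof of Theorem~\ref{thm:fwer}}

In this proof, constants may depend on $\alpha,C_\phi,v_-$. The variables $T_n$ and $T_n(e)$ do not depend on the means, so take $\mu^k=0$. Put $L=\max\{\log K,n^{1/4}\}$. Since $L^3\log^5n=o(n)$, we can choose $h=h_n>0$ with
\begin{equation}\label{eq:h}
h\log n\to0,\qquad \frac{L^{3/2}\log^{3/2}n}{h\sqrt n}\to0.
\end{equation}
By (B2), \eqref{eq:cor} and $\ell_K=O(\log n)$,
\begin{equation}\label{eq:flat}
\sup_x\{F(x+\delta_n)-F(x)\}\to0\qquad\text{whenever }\delta_n\log n\to0.
\end{equation}

Let $e^1,e^2$ be independent multiplier vectors. Put $\omega_i^0=1$ and
\[
\omega_i^a=s_n^{-1}e_i^a\,\mathbf 1\{|e_i^a|\le2\sqrt{\log n}\},\qquad a=1,2,
\]
where $s_n=1-O(1/n)$ makes the variance one. For $a=0,1,2$ define
\[
S^{a,k}=\frac1{\sqrt n}\sum_i\omega_i^aZ_i^k,\qquad T^a=\max_k\|S^{a,k}\|^2.
\]
The three arrays $(S^{a,k})_k$ are uncorrelated, so their Gaussian analogue consists of three independent copies of $(G^k)_k$. The approximations in Steps 1 and 2 apply to this analogue as well.

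\step{Step 1: reduction to linear statistics.}
By (B1) and Minkowski's inequality, for $q\ge1$,
\[
(\E\|Z_1^k\|^{2q})^{1/q}\le\sum_j(\E|\phi_j^k|^{2q})^{1/q}\le Cq^2.
\]
Thus $\|\omega_1^aZ_1^k\|$ has $\psi_1$ norm at most $C\sqrt{\log n}$. Let $\Pi_m^k$ project onto the first $m$ eigenvectors of channel $k$. Fact (F6) with $x=2L$ and a union bound give
\[
\max_k\|S^{a,k}-\Pi_m^kS^{a,k}\|^2=O_P\Big((m+1)^{1-2\alpha}+(m+1)^{-2\alpha}L+\frac{L^2\log^3n}n\Big).
\]
For $m=0$ this shows that $T^a=O_P(L)$. For $m=\lceil L/\log n\rceil$, which we now fix, the right-hand side is $O_P(n^{-c})$.

Choose a $1/n$-net $\mathcal V_k$ of the unit sphere in the range of $\Pi_m^k$, with at most $(3n)^m\le e^{CL}$ points. The variable $R^a=\max_k\max_{v\in\mathcal V_k}\ip v{S^{a,k}}$ lies between $1-1/n$ and $1$ times $\max_k\|\Pi_m^kS^{a,k}\|$. Hence
\[
T^a=(R^a)^2+O_P(n^{-c}),\qquad R^a=O_P(\sqrt L).
\]

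\step{Step 2: Gaussian approximation.}
The linear statistics in $R^a$ may have very small variances. We raise these variances by adding a term that is almost constant. Let $\chi_{il}^a$ be independent standard normal variables, independent of everything else, and put
\[
W^a=\max_{l\le\lceil e^L\rceil}\frac1{\sqrt n}\sum_{i=1}^n\chi_{il}^a.
\]
By the Gumbel limit for normal maxima, $W^a=b_n+O_P(L^{-1/2})$ for deterministic $b_n$. Therefore
\begin{equation}\label{eq:pad}
\widetilde T^a:=\{R^a+h(W^a-b_n)\}_+^2=T^a+O_P(h+n^{-c})=T^a+o_P(1/\log n).
\end{equation}
The event $\{\widetilde T^a\le x_a,\ a=0,1,2\}$ is a rectangle for at most $e^{CL}$ normalized sums, whose summands are $\omega_i^a\ip v{Z_i^k}+h\chi_{il}^a$. These summands have variance at least $h^2$ and $\psi_1$ norm at most $C\sqrt{\log n}$. After standardization, (F5) and \eqref{eq:h} show that the probability of this event differs from its Gaussian analogue by $o(1)$, uniformly in the $x_a$. Using \eqref{eq:pad} on both sides, and then \eqref{eq:flat}, we obtain
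\begin{equation}\label{eq:joint}
\sup_{x_0,x_1,x_2}\big|\Pr(T^a\le x_a,\ a=0,1,2)-F(x_0)F(x_1)F(x_2)\big|\to0.
\end{equation}
Since $T^0=T_n$, this proves the first assertion.

\step{Step 3: the bootstrap.}
With probability tending to one, no multiplier is truncated. On that event the $k$th bootstrap sum equals $s_nS^{a,k}-\bar e^aS^{0,k}$, where $\bar e^a=O_P(n^{-1/2})$. Thus $T_n(e^a)=T^a+O_P(L/\sqrt n)$. By \eqref{eq:flat}, relation \eqref{eq:joint} also holds for $(T_n,T_n(e^1),T_n(e^2))$.

We finish with the usual two-replicate argument \citep[see][]{BK}. Uniformly in $x$, we have $\E\widehat F(x)=F(x)+o(1)$ and $\E\widehat F(x)^2=F(x)^2+o(1)$. Hence $\sup_x\E\{\widehat F(x)-F(x)\}^2\to0$. Applying this at a fixed finite grid of quantile levels of the continuous function $F$, and using monotonicity, gives $\sup_x|\widehat F(x)-F(x)|\to0$ in probability.

For each small $\eps>0$, it follows that $q_{1-\gamma-\eps}\le\widehat q_{1-\gamma}\le q_{1-\gamma+\eps}$ with probability tending to one. The first assertion now gives $\Pr(T_n>\widehat q_{1-\gamma})\to\gamma$, which proves both claims about the family-wise error rate. \hfill$\Box$

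\subsection{Technical results}

The first lemma is a Gaussian counterpart of the bound of \citet{MP} on the symmetric part of a convex body. It is a case of the functional form of (F3), and we derive it from the form for sets.

\begin{lemma}[Reflection in the barycenter]\label{lem:reflect}
Let $A\subset\R^D$ be convex, with $\nu(A)>0$ and barycenter $\theta$. Then
\[
\nu\{x:\theta+x\in A,\ \theta-x\in A\}\ge\nu(A)^2.
\]
\end{lemma}

The second lemma says that a symmetric convex set of substantial measure can be narrow in only a small family of directions.

\begin{lemma}[Narrow directions]\label{lem:cover}
Let $E\subset\R^D$ be convex and symmetric with $p=\nu(E)>0$, and let $N\ge2$. Define $\tau(0)=0$ and, for $v\ne0$, define $\tau(v)>0$ by
\[
\nu\{y\in E:\ip vy\ge\tau(v)\}=p/(4N).
\]
Put $b=p^{-1}\sqrt{\log(e/p)}$. Then $\tau(xv)=|x|\tau(v)$ for $x\in\R$, and the following hold with a universal constant $C_0$.
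\begin{itemize}
\item[(i)] $|v|\le2\tau(v)/p$ for all $v$.
\item[(ii)] For each integer $2\le m\le N$, the set $\{\tau\le1\}$ is covered by fewer than $m$ Euclidean balls of radius $C_0b/\sqrt{\log m}$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:reflect}.}
Let $B=A-\theta$ and $\Lambda(u)=\int_Be^{\ip ux}d\nu(x)$. This function is strictly convex. The substitution $y=x+\theta$ shows that
\[
\nabla\Lambda(-\theta)=0,\qquad \Lambda(-\theta)=e^{|\theta|^2/2}\nu(A).
\]
For an integer $N\geq1$ and $s\in\R$, put
\[
g_N(s)=\frac{\nu\{z\in\R^N:N|z|\le1+s/N\}}{\nu\{z\in\R^N:N|z|\le1\}}.
\]
The function $g_N$ is continuous and non-decreasing. Comparison with Lebesgue measure gives $g_N(s)\le e^{s+1/N^2}$, and $g_N(s)\to e^s$ locally uniformly. The convex functions
\[
\Lambda_N(u)=\int_B\int_{-\infty}^{\ip ux}g_N(s)\,ds\,d\nu(x)
\]
converge to $\Lambda$ pointwise, and hence locally uniformly. For large $N$ they therefore have minimizers $u_N$, and $u_N\to-\theta$. The equation $\nabla\Lambda_N(u_N)=0$ says that the convex sets
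\begin{align*}
&\{(x,z,z')\in\R^{D+2N}:x\in B,\ N|z|\le1+\ip{u_N}x/N\},\\
&\{(x,z,z')\in\R^{D+2N}:-x\in B,\ N|z'|\le1-\ip{u_N}x/N\}
\end{align*}
both have barycenter zero. By (F3),
\[
\Big(\int_Bg_N(\ip{u_N}x)\,d\nu\Big)^2\le\int_{B\cap(-B)}g_N(\ip{u_N}x)\,g_N(-\ip{u_N}x)\,d\nu\le e^{2/N^2}\nu(B\cap(-B)).
\]
The left-hand side tends to $\Lambda(-\theta)^2\ge\nu(A)^2$. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Lemma~\ref{lem:cover}.}
Conditionally on $E$, a nonzero linear functional has a symmetric log-concave density. Hence $\tau$ is well defined and homogeneous. For $v\ne0$,
\[
p/2\le\nu\{y\in E:|\ip vy|<\tau(v)\}\le\tau(v)/|v|,
\]
which proves (i).

For (ii), take $v_1,\dots,v_m\in\{\tau\le1\}$ and let $g(y)=\max_i|\ip{v_i}y|$. The union bound within $E$ gives $\nu\{g\le1\}\ge p-2mp/(4N)\ge p/2$. By (i), $g$ is $2/p$-Lipschitz. The concentration bound in (F4) now yields
\[
\int g\,d\nu\le1+\frac2p\sqrt{2\log(2/p)}\le4b.
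\]
By Sudakov minoration, two of the $v_i$ are within distance $C_0b/\sqrt{\log m}$ of each other. A maximal subset of $\{\tau\le1\}$ with larger pairwise distances thus has fewer than $m$ points, and the balls around these points form the required cover. \hfill$\Box$

\end{document}
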